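# Entropy Rate Estimation in ∞-Alphabets: A Convergence Dichotomy and the Limits of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a memoryless source on a countably infinite alphabet can be estimated consistently without assumptions, and so can the entropy rate of a stationary ergodic source on a finite alphabet. It is shown that these two facts have no common extension. For every marginal distribution of infinite entropy, no estimator is consistent over the ergodic sources with that marginal and a finite entropy rate, and no other nonconstant isomorphism invariant can be estimated either. The entropy rate remains impossible to estimate under a known exponential rate of strong mixing. A matching positive theory is derived from a new convergence result. For every ergodic source, either $-\frac1n\log P(X_1^n)$ converges almost surely to a finite entropy rate, or it is almost surely unbounded. One data-driven histogram estimator is strongly consistent for all sources of the first kind, and for all absolutely regular sources, with no moment, tail or mixing-rate condition.

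## 1. Introduction

For a finite alphabet, the consistent estimation of the entropy rate is well understood. Universal codes (Ziv and Lempel, 1978), empirical block distributions (Ornstein and Weiss, 1990) and recurrence times (Ornstein and Weiss, 1993) all give estimators that converge almost surely for every stationary ergodic source. Their analysis rests on the Shannon–McMillan–Breiman (SMB) theorem. Moreover, the entropy rate is essentially the only isomorphism invariant that can be learned from a sample path (Ornstein and Weiss, 2007; Gutman and Hochman, 2008).

### 1.1 Infinite Alphabets

On a countably infinite alphabet the entropy is discontinuous (Ho and Yeung, 2009), and there is no universal code (Györfi et al., 1994). Nevertheless, Antos and Kontoyiannis (2001) proved that the plug-in estimator is strongly consistent for every memoryless source of finite entropy. Silva (2017) obtained the same guarantee for a histogram that keeps only the letters of empirical frequency at least $n^{-\tau}$, as part of a program that derives estimators from convergence results for the entropy. Later work gives error bounds under moment or tail conditions (Cohen et al., 2021; Mesner, 2025).

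For sources with memory, the usual hypothesis is that a single letter has finite entropy. Under it the SMB theorem holds (Chung, 1961), and estimators based on recurrence and match lengths have been studied (Kontoyiannis et al., 1998; Quas, 1999). The theorem of Barron (1985a) relaxes the hypothesis to a finite conditional entropy of some order. Without any hypothesis the SMB theorem can fail (Pitskel', 1976).

These conditions concern the way a source is written down, and not the amount of information it produces. A function of a countable Markov chain can have a finite entropy rate while its conditional entropies of all orders are infinite (Section 3). The distribution-free question is whether the entropy rate can be estimated whenever it is finite. To our knowledge, this question has not been answered.

### 1.2 From convergence to entropy rate estimation

We answer it in the negative, and we locate the point at which estimation breaks down.

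As in Silva (2017), the starting point is a convergence result. We prove that the SMB theorem holds with a finite limit *if and only if* some lossless code compresses the source at a finite rate, however large. A block version of Silva's thresholded histogram is then strongly consistent for all such sources.

The converse is sharp in three ways.

- When the law of $k+1$ consecutive letters is known, the entropy rate can be estimated if and only if the conditional entropy of order $k$ is finite.
- A linear bound on the growth of $-\log P(X_1^n)$ permits estimation, and no superlinear bound does.
- Absolute regularity at an unknown and arbitrarily slow rate permits estimation, while strong mixing at a known exponential rate does not.

Section 2 collects notation and known results. Sections 3, 4 and 5 state the convergence, estimation and impossibility theorems, respectively. Section 6 proves them, and Section 7 concludes. Three auxiliary propositions are proved in the appendices.

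## 2. Preliminaries

Let $\mathbb X=\{1,2,\dots\}$, and let $\mathbb X^+$ be the set of nonempty finite words. Logarithms are natural, $H$ is the Shannon entropy, $H_b$ is the binary entropy function, $V$ is the total variation distance, and $\mathcal L(Z)$ is the law of $Z$.

A *source* is a stationary ergodic process $X=(X_t)_{t\in\mathbb Z}$ with values in $\mathbb X$. We write $P(w)=\mathbb P(X_1^{|w|}=w)$ and
$$I_n\equiv-\log P(X_1^n).$$
The truncation $X^{(m)}_t\equiv\min(X_t,m)$ is a finite-alphabet source. The *entropy rate* of $X$ is the increasing limit
$$h(X)\equiv\lim_{m\to\infty}h(X^{(m)})\in[0,\infty].$$
This is the Kolmogorov–Sinai entropy of the shift. It equals $\lim_n H(X_1^n)/n$ when $H(X_0)<\infty$.

A *code* is a function $\ell:\mathbb X^+\to[0,\infty]$ with $\sum_w e^{-\ell(w)}\le1$. Up to rounding and units, these are the length functions of prefix codes. A family of prefix codes, one for each length $n$, becomes a code after adding $2\log(n+1)$. We say that $\ell$ has *finite rate* on $X$ if
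$$\mathbb P\Big(\limsup_{n\to\infty}\ell(X_1^n)/n<\infty\Big)>0,$$
and that $X$ is *compressible* if some code has finite rate on it.

A function $J$ of the law of the source, with values in a metric space, is *estimable* on a class of sources if there are maps $J_n$ on $\mathbb X^n$ such that $J_n(X_1^n)\to J(X)$ in probability for every source in the class.

For $q\ge1$, $\beta(q)$ is the total variation distance between the law of $(X_{-\infty}^0,X_q^\infty)$ and the product of its two marginals. The coefficient $\rho(q)$ is the supremum of the correlations between square-integrable functions of $X_{-\infty}^0$ and of $X_q^\infty$. The source is *absolutely regular* if $\beta(q)\to0$. The strong mixing coefficient satisfies $\alpha(q)\le\rho(q)/4$.

### 2.1 Known convergence results

**Lemma 1** (see Shields, 1996, Chs. I and II). *For each $m$ there is a code $u_m$ such that every source $Y$ with values in $\{1,\dots,m\}$ satisfies, almost surely,*
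$$\lim_n-\frac{\log P(Y_1^n)}n=\lim_n\frac{u_m(Y_1^n)}n=\lim_n\frac{\log R_n}n=h(Y),$$
*where $R_n\equiv\min\{r\ge1:Y_{r+1}^{r+n}=Y_1^n\}$.*

These are the SMB, Ziv–Lempel and Ornstein–Weiss theorems. The first assertion of the next lemma is due to Barron (1985b).

**Lemma 2.** *For every source and every code $\ell$, almost surely $\ell(X_1^n)\ge I_n$ for all large $n$, and $\liminf_n I_n/n\ge h(X)$.*

*Proof.* We have $\mathbb E\sum_n e^{I_n-\ell(X_1^n)}\le\sum_we^{-\ell(w)}\le1$, so the terms of the series tend to zero almost surely. For the second assertion, note that truncation can only increase the probability of the observed block. Apply Lemma 1 to $X^{(m)}$ and let $m\to\infty$. ∎

### 2.2 Tools from ergodic theory

A *system* $\mathbf T=(\Omega,\mathbb P,T)$ is an invertible ergodic measure-preserving map of a nonatomic standard probability space. Its entropy is denoted by $h(\mathbf T)$; see Walters (1982) for the basic properties. A measurable $\phi:\Omega\to\mathbb X$ defines the source $X^\phi_t\equiv\phi\circ T^t$. It is a *generator* if $X^\phi(\omega)$ determines $\omega$ outside a null set, in which case $X^\phi$ is isomorphic to $\mathbf T$. An *extension* of $\mathbf T$ is a system that has $\mathbf T$ as a factor. Any two systems have a common extension, namely an ergodic joining, whose entropy is at most the sum of theirs.

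**Lemma 3.** *Let $\mathbf T$ be a system.*

*i) (Abramov, 1959.) If $\mathbb P(E)>0$, the first-return map on $E$ is a system of entropy $h(\mathbf T)/\mathbb P(E)$.*

*ii) (Grillenberger and Krengel, 1976; see also Seward, 2019, Th. 1.1.) If $p$ is a distribution on a finite set and $H(p)>h(\mathbf T)$, there is a generator with law $p$.*

*iii) (Strong Rokhlin lemma; Shields, 1973.) Given a finite partition, $N\ge1$ and $\epsilon>0$, there is a set $F$, independent of the partition, such that $F,TF,\dots,T^{N-1}F$ are disjoint and have total probability at least $1-\epsilon$.*

## 3. Convergence of the sample entropy

The first result says that any code can be replaced by one that is optimal wherever the original has finite rate.

**Theorem 1.** *For every code $\ell$ there is a code $\ell^*$ with the following property. If $X$ is any source on which $\ell$ has finite rate, then $h(X)<\infty$ and*
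$$\lim_{n\to\infty}\ell^*(X_1^n)/n=h(X)\quad a.s.$$

Hence a family of sources of finite entropy rate has an almost surely optimal universal code if and only if one code has finite rate on all its members. This is a pointwise counterpart of the theorem of Kieffer (1978) on expected lengths, whose condition forces $H(X_0)<\infty$.

Theorem 1 also gives the exact range of the SMB theorem.

**Theorem 2.** *Every source satisfies exactly one of the following.*

*i) It is compressible, $h(X)<\infty$, and $I_n/n\to h(X)$ almost surely.*

*ii) It is not compressible, and $\limsup_nI_n/n=\infty$ almost surely.*

Thus $I_n/n$ cannot oscillate between finite bounds, and it cannot converge almost surely to a finite value other than $h(X)$. The statement resembles the zero–infinity law of Tanny (1974) for $\limsup_n Z_n/n$, where $(Z_n)$ is stationary and nonnegative. The sequence $(I_n)$, however, is neither stationary nor subadditive, and it need not be integrable.

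**Theorem 3.** *A source is compressible under either of the following conditions:*

*i) $H(X_k\mid X_0^{k-1})<\infty$ for some $k\ge0$;*

*ii) $h(X)<\infty$ and $\beta(q)<1$ for some $q\ge1$.*

*In particular, $I_n/n\to h(X)\in[0,\infty]$ almost surely for every absolutely regular source.*

Condition i) recovers the countable-alphabet theorems of Chung (1961) and Barron (1985a). The inequality $\beta(1)<1$ holds for every function of a stationary irreducible countable Markov chain.

Condition ii) goes beyond condition i). Let $N\ge2$ be a random integer with $\mathbb EN^2<\infty=\mathbb EN^3$. Draw a label uniformly from $2^{N^2}$ letters reserved for that value of $N$. Form a word by repeating $N$ times the block made of this label and $N-1$ blanks. The stationary concatenation of independent words of this kind is a function of a countable Markov chain. Its entropy rate is finite, because a word has finite entropy. For $N>k$, each of the last $N-1$ labels of a word is preceded by $k$ blanks, so for every $k$
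$$H(X_k\mid X_0^{k-1})\ge\frac{\log2}{\mathbb EN^2}\,\mathbb E\big[(N-1)N^2\,\mathbb 1_{\{N>k\}}\big]=\infty .$$

## 4. A Data-Driven histogram-based estimator

Fix $\tau\in(0,1)$. For $w\in\mathbb X^k$ let
$$\hat\mu_{n,k}(w)\equiv\frac1n\,\#\{1\le t\le n-k+1:X_t^{t+k-1}=w\},\qquad \Gamma_{n,k}\equiv\{w\in\mathbb X^k:\hat\mu_{n,k}(w)\ge n^{-\tau}\}.$$
For $k=1$ this is the data-driven set of Silva (2017). We increase the block length until this set carries less than half of the sample, and we read the entropy from that length:
$$k_n\equiv\min\{k\ge1:\hat\mu_{n,k}(\Gamma_{n,k})<1/2\},\qquad \hat h_n\equiv\frac{\tau\log n}{k_n}.\tag{1}$$
The idea of measuring entropy by the number of blocks needed to cover a sample goes back to Ornstein and Weiss (1990).

We also consider a version with a data-driven truncation level. Let $\hat h_{n,m}$ be (1) computed from $X^{(m)}$. Consider the pairs of integers $(m,j)$ with $1\le j\le m^2$, in lexicographic order. At time $n$ a pair is *eligible* if it has not been used before, $m\le n$, and $\hat h_{n,m}\le j/m$. If there is an eligible pair, use the first one and set $m_n=m$. Otherwise set $m_n=n$. Define
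$$h_n^*\equiv\hat h_{n,m_n}.\tag{2}$$

**Theorem 4.** *i) If $X$ is compressible, or if $h(X)=\infty$, then $\hat h_n\to h(X)$ and $h_n^*\to h(X)$ almost surely.*

*ii) For every source, $\liminf_nh_n^*=h(X)$ almost surely.*

By Theorem 3, both estimators are strongly consistent for every absolutely regular source, and for every source with a finite conditional entropy of some unknown order. Part ii) shows that, on the remaining sources, $h_n^*$ can fail only by overshooting infinitely often. The next section shows that no estimator avoids failure altogether.

## 5. The limits of entropy rate estimation

**Theorem 5.** *Let $\mu$ be a distribution on $\mathbb X$ with $H(\mu)=\infty$. Let $\mathbf T$ be a system, and let $\mathbf T'$ be an extension of it with $h(\mathbf T')<\infty$. Suppose that the sets $\mathcal A_n\subset\mathbb X^n$ satisfy $\mathbb P(Y_1^n\in\mathcal A_n)\to1$ for every source $Y$ that has marginal $\mu$ and is isomorphic to $\mathbf T'$. Then there is a source $X$ with marginal $\mu$, isomorphic to $\mathbf T$, such that*
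$$\limsup_{n\to\infty}\mathbb P(X_1^n\in\mathcal A_n)=1.$$
*Consequently, on the class of sources with marginal $\mu$ and finite entropy rate:*

*i) for any $0\le a<b<\infty$, no test consistently separates $h(X)=a$ from $h(X)=b$;*

*ii) every estimable isomorphism invariant is constant.*

The marginal is known to the statistician, the target is finite, and only convergence in probability is requested. For $a>0$, part i) holds even among sources isomorphic to Bernoulli shifts. Part ii) is the ∞-alphabet counterpart of the theorem of Ornstein and Weiss (2007): the one invariant that is observable on finite alphabets is lost.

Together, Theorems 4 and 5 give necessary and sufficient conditions.

**Theorem 6.** *i) Fix $k\ge0$ and a source $Z$. The entropy rate is estimable on the class of sources with $\mathcal L(X_0^k)=\mathcal L(Z_0^k)$ and $h(X)<\infty$ if and only if $H(Z_k\mid Z_0^{k-1})<\infty$.*

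*ii) Let $a_n>0$, with $a_n/n$ nondecreasing. The entropy rate is estimable on the class of sources with $I_n=O(a_n)$ almost surely and $h(X)<\infty$ if and only if $a_n=O(n)$.*

*In both cases, when estimation is possible, the estimator (1) is strongly consistent.*

Impossibility results for ergodic data, such as that of Adams and Nobel (1998) for densities, usually exploit the absence of a rate in the ergodic theorem. The present obstruction persists under very fast mixing.

**Theorem 7.** *For each $\lambda\in(0,1)$ there is $c<\infty$ such that the following holds for every $\mu$ with $H(\mu)=\infty$. The entropy rate is not estimable on the class of sources that have marginal $\mu$ and satisfy*
$$h(X)\le c,\qquad \rho(q)\le\lambda^q\ \text{ for all }q\ge1.$$

In this class the empirical frequency of each block converges at the rate $1/\sqrt n$ in mean square, with known constants. By Theorems 2 and 4, the class also contains sources for which the SMB theorem fails. So absolute regularity in Theorem 3 cannot be replaced by exponential strong mixing.

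## 6. Proofs of the Main results

### 6.1 Theorem 1

*Proof.* Replace $e^{-\ell}$ by its average with a strictly positive distribution on $\mathbb X^+$. This increases $\ell$ by at most $\log2$, so we may assume that $\ell$ is finite everywhere.

**The code.** A *description* consists of

- an integer $m\ge1$ and a word $y\in\{1,\dots,m\}^n$, for some $n\geq 1$;
- a number $K\in\{0,\dots,n\}$ and positions $s_1<\dots<s_K$;
- words $w_1,\dots,w_K\in\mathbb X^+$, called patches, such that the intervals $[s_j,s_j+|w_j|-1]$ are disjoint and contained in $[1,n]$.

It describes the word obtained from $y$ by overwriting each of these intervals with its patch. Its cost is
$$m\log2+u_m(y)+\log(n+1)+\log\binom nK+\sum_{j=1}^K\ell(w_j).\tag{3}$$
Summing $e^{-\text{cost}}$ successively over the patches, the positions, $K$, $y$ and $m$ gives at most one. Therefore the infimum $\ell^*(x)$ of the costs of the descriptions of $x$ is a code. It does not depend on any source.

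**Its rate.** Let $\ell$ have finite rate on $X$. Lemma 2 gives $h(X)<\infty$. Since $\ell$ is finite, $\sup_n\ell(X_1^n)/n<\infty$ with positive probability. Hence, for some $C<\infty$, the event
$$G_t\equiv\{\ell(X_t^{t+j-1})\le Cj\ \text{ for all }j\ge1\}$$
has positive probability. By ergodicity, the set of times $t$ at which $G_t$ occurs is almost surely unbounded in both directions. These times cut $\mathbb Z$ into finite intervals, called cells, each of which begins at such a time.

Call a cell *$m$-heavy* if it contains a letter larger than $m$. Let $\delta_m$ be the probability that the cell containing $0$ is $m$-heavy. That cell is finite, so $\delta_m\to0$. If $N_n$ is the number of $t\in[1,n]$ that lie in $m$-heavy cells, the ergodic theorem gives $N_n/n\to\delta_m$ almost surely.

Fix $m$ with $\delta_m<1/2$, and let $\sigma\ge1$ be the first positive time at which a cell begins. For $n\ge\sigma$, describe $X_1^n$ by its truncation $y$ at level $m$, with the following patches:

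- the initial word $X_1^{\sigma-1}$, if it is nonempty;
- the part inside $[1,n]$ of every $m$-heavy cell that begins in $[\sigma,n]$.

This describes $X_1^n$, because truncation changes no other letter. The cost of the initial patch does not depend on $n$. Every other patch, including a final incomplete one, starts at a time $t$ at which $G_t$ occurs, so it costs at most $C$ times its length. Also $K\le N_n+1$. From (3), Lemma 1 and $\log\binom nK\le nH_b(K/n)$,
$$\limsup_n\frac{\ell^*(X_1^n)}n\le h(X^{(m)})+H_b(\delta_m)+C\delta_m\quad a.s.$$
Letting $m\to\infty$ gives the upper bound $h(X)$. The lower bound is Lemma 2. ∎

### 6.2 Theorem 2

*Proof.* If $X$ is compressible, Theorem 1 and Lemma 2 give, almost surely,
$$h(X)\le\liminf_n \frac{I_n}{n}\le\limsup_n \frac{I_n}{n}\le\lim_n\frac{\ell^*(X_1^n)}{n}=h(X)<\infty.$$
Otherwise, the code $\ell(w)=-\log P(w)+2\log(|w|+1)$ does not have finite rate on $X$. This means that $\limsup_n I_n/n=\infty$ almost surely. ∎

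### 6.3 Theorem 3

*Proof.* Under i), let $P_k$ be the Markov approximation of order $k$ of the source, and let $\ell(w)=-\log P_k(w)+2\log(|w|+1)$. The ergodic theorem gives $\ell(X_1^n)/n\to H(X_k\mid X_0^{k-1})<\infty$.

Under ii), we compare the joint law of the past and the future with the product law, as in Ledrappier (1976) and Berbee (1979). Conditioning reduces entropy, so $H(X_1^{(m)}\mid X_{-\infty}^0)\le h(X^{(m)})$. By monotone convergence, $H(X_1\mid X_{-\infty}^0)\le h(X)<\infty$. The chain rule and the ergodic theorem then give
$$-\frac1n\log P(X_1^n\mid X_{-\infty}^0)\longrightarrow H(X_1\mid X_{-\infty}^0)\quad a.s.\tag{4}$$

Let $\mathsf P$ be the law of $(X_{-\infty}^0,X_q^\infty)$, and let $\mathsf Q$ be the product of its two marginals. Let $f$ and $g$ be their respective densities with respect to $(\mathsf P+\mathsf Q)/2$. Let $f_n$ and $g_n$ be the corresponding densities on $\sigma(X_{-\infty}^0,X_q^n)$. By martingale convergence, $\mathsf P$-almost surely,
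$$\frac{P(X_q^n)}{P(X_q^n\mid X_{-\infty}^0)}=\frac{g_n}{f_n}\longrightarrow\frac gf .$$
Since $\beta(q)<1$, the two laws are not mutually singular, and so $\mathsf P(g>0)>0$. On the event $\{g>0\}$,
$$-\log P(X_q^n)\le-\log P(X_q^n\mid X_{-\infty}^0)+O(1)\le-\log P(X_1^n\mid X_{-\infty}^0)+O(1).$$
By (4) and stationarity, $\limsup_n I_n/n<\infty$ with positive probability. Theorem 2 shows that $X$ is compressible.

The last assertion follows from Theorem 2 when $h(X)<\infty$, and from Lemma 2 when $h(X)=\infty$. ∎

### 6.4 Theorem 4

*Proof.* Write $h=h(X)$ and $\gamma_{n,k}=\hat\mu_{n,k}(\Gamma_{n,k})$. Then $n\gamma_{n,k}$ counts the positions whose $k$-block occurs at least $n^{1-\tau}$ times in the sample. Shortening blocks or merging letters can only increase this count. Hence $\gamma_{n,k}$ is nonincreasing in $k$, and
$$\hat h_{n,m}\le\hat h_{n,m+1}\le\hat h_n.\tag{5}$$

**Lower bound for every source.** Let $0<a<b<h$. Let $A_t$ be the event that, for every $k\ge K$, the block $X_t^{t+k-1}$ does not occur again at any position $t+r$ with $1\le r\le e^{bk}$. Apply Lemma 1 to a truncation whose entropy rate exceeds $b$. It shows that $\mathbb P(A_t)>3/4$ if $K$ is large.

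A word of length $k\ge K$ occurs at no more than $1+ne^{-bk}$ positions $t\in[1,n]$ for which $A_t$ holds. Since $|\Gamma_{n,k}|\le n^\tau$,
$$\gamma_{n,k}\le\frac1n\sum_{t=1}^n\mathbb 1_{A_t^c}+n^{\tau-1}+n^\tau e^{-bk}.$$
Take $k=\lceil\tau(\log n)/a\rceil$. The last two terms tend to zero, and the first has an almost sure limit below $1/4$. Thus $k_n\le k$ eventually. Letting $a\uparrow h$ gives $\liminf_n\hat h_n\ge h$, an inequality that is trivial if $h=0$.

**Upper bound for compressible sources.** Let $h<b<a$. Let $A_t'$ be the event that $P(X_t^{t+k-1})\ge e^{-bk}$ for every $k\ge K$. By Theorem 2, $\mathbb P(A_t')>3/4$ if $K$ is large. At most $e^{bk}$ words of length $k$ have probability at least $e^{-bk}$. Those among them that lie outside $\Gamma_{n,k}$ have total empirical mass at most $e^{bk}n^{-\tau}$. So, for $k\ge K$,
$$\gamma_{n,k}\ge\frac1n\sum_{t=1}^{n-k+1}\mathbb 1_{A_t'}-e^{bk}n^{-\tau}.$$
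For $k=\lfloor\tau(\log n)/a\rfloor$ the right side eventually exceeds $1/2$. By monotonicity $k_n\ge k+1$, and hence $\hat h_n\le a$ eventually. This proves i) for $\hat h_n$.

**The estimator (2).** Finite-alphabet sources are compressible. So, almost surely, $\hat h_{n,m}\to h(X^{(m)})$ for every $m$. A given $m$ is selected at most $m^2+1$ times, and therefore $m_n\to\infty$. By (5), $\liminf_n h_n^*\ge h$. Since $h_n^*\le\hat h_n$, this completes i). It also gives ii) when $h=\infty$.

Suppose that $h<\infty$. Take $m>h+1$ and $j=\lfloor mh\rfloor+1\le m^2$. Since $j/m>h(X^{(m)})$, the pair $(m,j)$ is eligible at all large times unless it has already been used. Only finitely many pairs precede it, so it is used at some time $n\ge m$. At that time $h_n^*\le j/m\le h+1/m$. As $m$ is arbitrarily large, $\liminf_n h_n^*\le h$. ∎

### 6.5 Theorem 5

The proof is a category argument; see Gallo and Leonardi (2015) for a related topological obstruction to estimation. The discontinuity of the entropy enters through Proposition 1 in Appendix A. That proposition provides a set of letters of arbitrarily small probability that can carry the whole of $\mathbf T'$.

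*Proof.* Let $\Phi(\mathbf T)$ be the set of measurable $\phi:\Omega\to\mathbb X$ with law $\mu$, modulo null sets. With the distance $\Delta(\phi,\psi)\equiv\mathbb P(\phi\ne\psi)$, it is a nonempty complete metric space. A union bound gives
$$V\big(\mathcal L((X^\phi)_1^n),\mathcal L((X^\psi)_1^n)\big)\le n\,\Delta(\phi,\psi).\tag{6}$$
Hence the following sets are open:
$$O_N\equiv\big\{\phi:\ \mathbb P\big((X^\phi)_1^n\in\mathcal A_n\big)>1-1/N\ \text{ for some }n\ge N\big\}.\tag{7}$$

**Each $O_N$ is dense.** Fix $\phi\in\Phi(\mathbf T)$ and $0<\eta<1/(2N)$. Let $\pi$ be the factor map from $\mathbf T'$ to $\mathbf T$. By Proposition 2 (Appendix B), there is a generator $\psi'\in\Phi(\mathbf T')$ within distance $\eta$ of $\phi\circ\pi$. The source $Y=X^{\psi'}$ has marginal $\mu$ and is isomorphic to $\mathbf T'$. So $\mathbb P(Y_1^n\in\mathcal A_n)>1-\eta$ for some $n\ge N$.

Apply Proposition 3 (Appendix C) to the stationary pair $(X^{\phi\circ\pi},Y)$. It gives $\psi\in\Phi(\mathbf T)$ with
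$$\Delta(\phi,\psi)\le2\eta,\qquad \mathbb P\big((X^\psi)_1^n\in\mathcal A_n\big)>1-2\eta.$$
Thus $\psi\in O_N$, and $O_N$ is dense.

By Proposition 2 and Baire's theorem, some generator $\phi$ of $\mathbf T$ lies in every $O_N$. The source $X^\phi$ has the required properties.

**Consequences.** For i), let $\mathbf T$ be an irrational rotation if $a=0$, and a Bernoulli shift of entropy $a$ otherwise. Let $\mathbf T'$ be its product with a Bernoulli shift of entropy $b-a$. If a consistent test existed, the sets $\mathcal A_n$ on which it decides $h=b$ would contradict the first part of the theorem.

For ii), let $J_n$ consistently estimate an invariant $J$. Let $\mathbf T'$ be a finite-entropy extension of $\mathbf T$. By Proposition 2, both systems are represented in the class. Take for $\mathcal A_n$ the set on which $J_n$ is within $\epsilon$ of $J(\mathbf T')$. The first part of the theorem shows that $J(\mathbf T)$ is within $\epsilon$ of $J(\mathbf T')$. Since $\epsilon>0$ is arbitrary, the two values are equal.

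Every source in the class takes infinitely many values, so it is not periodic and its shift is a system. Any two of these systems have a common extension of finite entropy. Hence $J$ is constant. ∎

### 6.6 Theorem 6

*Proof.* Sufficiency, and the strong consistency of (1), follow in both parts from Theorems 2, 3 and 4.

**Necessity in i).** For $k=0$ this is Theorem 5. Let $k\ge1$, and suppose that $H(Z_k\mid Z_0^{k-1})=\infty$. Consider the Markov approximation of order $k$ of $Z$, as a chain on the $k$-blocks of positive probability. It has a stationary distribution. It is irreducible, because almost every path of $Z$ contains each of these blocks infinitely often.

Fix a state $v$, and put $L=1/\mathbb P(Z_1^k=v)$. Let $\nu$ be the law of the word that the chain emits between one visit to $v$ and the next. By the cycle formula for positive recurrent chains, the expected number of transitions along a $(k+1)$-block $w$ during this excursion is $L\,\mathbb P(Z_0^k=w)$. Therefore the word has mean length $L$, and
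$$H(\nu)=L\cdot H(Z_k\mid Z_0^{k-1})=\infty.$$

Let $W$ be any source on the countable alphabet of such words, with marginal $\nu$ and finite entropy rate. Let $X$ be the stationary concatenation of its words, that is, the letter process of the tower of height $|W_1|$ over $W$. The process $X$ is ergodic, and its word boundaries are exactly the ends of the occurrences of $v$.

In particular, every word is preceded by $v$. So $\mathcal L(X_0^k)$ depends only on $\nu$, and it equals $\mathcal L(Z_0^k)$ by the cycle formula. Moreover, $W$ is the first-return process of $X$ on $\{X_{-k+1}^0=v\}$, so $h(W)=L\,h(X)$ by Lemma 3 i).

The first $n$ letters of $W_1\cdots W_n$ have the law of $X_1^n$ conditioned on $\{X_{-k+1}^0=v\}$. This event has positive probability, so convergence in probability survives the conditioning. An estimator that is consistent on the class in i), applied to these letters and multiplied by $L$, would estimate $h(W)$ consistently for every such $W$. This contradicts Theorem 5.

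**Necessity in ii).** Suppose that $a_n/n\to\infty$. By Theorem 5, it suffices to find $\mu$ with $H(\mu)=\infty$ such that every source with marginal $\mu$ has $I_n=O(a_n)$ almost surely. We use a concavity argument of Aaronson (1977).

For $x\ge0$ let $g(x)=\max\{n:a_n\le x\}$, with $\max\emptyset=0$. This function is nondecreasing and $o(x)$. Define
$$\varphi(x)\equiv\inf_{\epsilon>0}\Big[\epsilon x+\sup_{y\ge0}\big(g(y)-\epsilon y\big)\Big].$$
Then $\varphi\ge g$, and $\varphi$ is nonnegative, nondecreasing, concave and $o(x)$. In particular, it is subadditive.

For $j\ge2$ choose integers $N_j\ge2^j$ with $\varphi(N_j)\le2^{-j}N_j$. Let $\mu$ spread mass $1/N_j$ uniformly over a set of $\lfloor e^{N_j}/N_j\rfloor$ letters, these sets being disjoint. Put the remaining mass on one more letter. On the $j$-th set, the function $f(x)=-\log\mu(x)$ takes a value in $[N_j-1,N_j]$. Hence $\mathbb E_\mu f=\infty$ and $\mathbb E_\mu\varphi(f)<\infty$.

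For a source with marginal $\mu$, put $\Sigma_n=\sum_{t=1}^nf(X_t)$. For every $M>0$,
$$\varphi(\Sigma_n)\le\varphi(Mn)+\sum_{t=1}^n\varphi(f(X_t))\,\mathbb 1_{\{f(X_t)>M\}}.$$
Divide by $n$, apply the ergodic theorem, and let $M\to\infty$. This gives $\varphi(\Sigma_n)/n\to0$ almost surely. So eventually $g(\Sigma_n)<n$, which implies $\Sigma_n<a_n$. Finally, Lemma 2 gives $I_n\le\Sigma_n+2\log(n+1)$ eventually, and hence $I_n=O(a_n)$. ∎

### 6.7 Theorem 7

We use a Markov chain on the torus that has both a spectral gap and finite entropy, in the spirit of the expanders of Gabber and Galil (1981). The random labelling in the last step follows an idea of Abért and Weiss (2013).

*Proof.* Fix an integer $d\ge4/\lambda^2$. For $1\le j\le d$ let $b_j=3j$ and
$$M_j=\begin{pmatrix}1&b_j\\ b_j&b_j^2+1\end{pmatrix}.$$
These symmetric matrices have determinant one, so they preserve Lebesgue measure on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Let $(S_t)$ be the stationary chain with uniform marginal that applies, at each step, an independent and uniformly chosen $M_j$.

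**Mixing.** The transition operator is $\Pi f=\frac1d\sum_jf\circ M_j$. Composition with $M_j$ moves the Fourier frequency $(u,v)$ to $(u',v')=(u+b_jv,\ b_ju'+v)$. Define the following subsets of $\mathbb Z^2\setminus\{0\}$:
$$C_j^-=\{(u,v):|u+b_jv|<|v|\},\qquad C_j^+=\{(u,v):|v-b_ju|\le|u|\}.$$
Since $|b_i-b_j|\ge3$ for $i\ne j$, the sets $C_j^-$ are pairwise disjoint, and so are the sets $C_j^+$. A nonzero frequency outside $C_j^-$ is moved into $C_j^+$, because $|v'-b_ju'|=|v|\le|u'|$.

Let $f\in L^2(\mathbb T^2)$ have mean zero, and let $f_j$ be its projection on the frequencies in $C_j^-$. The functions $f_j$ are mutually orthogonal, and so are the functions $(f-f_j)\circ M_j$. Therefore
$$d\,\|\Pi f\|\le\sum_j\|f_j\|+\Big(\sum_j\|f-f_j\|^2\Big)^{1/2}\le2\sqrt d\,\|f\|.$$
So $\Pi$ has norm at most $\lambda$ on functions of mean zero. The same bound holds for the chain $(S_t,U_t)$, where $(U_t)$ is any i.i.d. sequence independent of $S$. By the Markov property, every process of the form $F(S_t,U_t)$ satisfies $\rho(q)\le\lambda^q$. In particular, it is ergodic.

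**Entropy.** Let $Q_r(s)$ be the dyadic square of side $2^{-r}$ that contains $s$. The row sums of the matrices are at most $D=b_d^2+b_d+1$. So the image of a square under $M_j$ meets at most $(D+1)^2$ squares of the same size, and for every $r$
$$H\big(Q_r(S_1)\mid Q_r(S_0)\big)\le c_0\equiv\log\big(d(D+1)^2\big).$$
The dyadic partitions increase and generate the Borel sets. Hence the chain has Kolmogorov–Sinai entropy at most $c_0$, and every source $X_t^\phi=\phi(S_t)$ satisfies $h(X^\phi)\le c_0$.

**The category argument.** Put $c=2c_0+3$, and suppose that an estimator is consistent on the class in the theorem. Let $\mathcal A_n$ be the set on which it exceeds $c_0+1$. Let $\Phi$ be the complete metric space of functions $\phi:\mathbb T^2\to\mathbb X$ with law $\mu$, with the distance $\Delta$. Define the open sets $O_N$ by (7). It suffices to prove that each $O_N$ is dense. Indeed, any $\phi\in\bigcap_NO_N$ then gives a source in the class, of entropy rate at most $c_0$, on which the estimator is inconsistent.

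Fix $\phi\in\Phi$, $N\ge1$ and $\eta>0$. By Proposition 1, there is a finite set $B$ with $\mu(B)\le\eta$ and $c_0+2<e(B)\le c_0+3$. Put $E=\phi^{-1}(B)$, and let $(U_t)$ be i.i.d. with law $\mu(\cdot\mid B)$, independent of $S$. Define
$$Y_t=\begin{cases}U_t,&S_t\in E,\\ \phi(S_t),&S_t\notin E.\end{cases}$$
This source has marginal $\mu$. After truncating both $Y$ and $X^\phi$ at any level $m>\max B$, the conditional entropy of the first $n$ letters of $Y$ given those of $X^\phi$ is exactly $n\,e(B)$. Consequently
$$c_0+2<e(B)\le h(Y)\le c_0+e(B)\le c.$$
So $Y$ belongs to the class, and $\mathbb P(Y_1^n\notin\mathcal A_n)<1/(2N)$ for some $n\ge N$.

We now imitate $Y_1^n$ by a function of the chain alone. A nonempty product $A$ of the matrices $M_j$ has positive entries. Thus $A$ is not the identity, and its fixed points in $\mathbb T^2$ form a null set. It follows that $S_1,\dots,S_n$ are almost surely distinct. Hence the probability $\kappa_r$ that two of them lie in the same square of side $2^{-r}$ tends to zero as $r\to\infty$.

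Give these squares independent labels $\zeta(Q)$ with law $\mu(\cdot\mid B)$. Let $\psi_\zeta(s)=\zeta(Q_r(s))$ for $s\in E$, and $\psi_\zeta(s)=\phi(s)$ otherwise. Given points $S_1,\dots,S_n$ in distinct squares, the vector $(\psi_\zeta(S_t))_{t\le n}$ has, over the random labels, the same conditional law as $Y_1^n$.

For $x\in B$, the Lebesgue measure of $\{\psi_\zeta=x\}$ has mean $\mu(x)$ and variance at most $4^{-r}$. For $x\notin B$ it equals $\mu(x)$. Averaging over the labels therefore gives
$$\mathbb E_\zeta\Big[\mathbb P\big((X^{\psi_\zeta})_1^n\notin\mathcal A_n\big)+n\,V\big(\mathcal L(\psi_\zeta),\mu\big)\Big]\le\mathbb P(Y_1^n\notin\mathcal A_n)+\kappa_r+n|B|2^{-r}.$$
The right side is less than $1/N$ for large $r$. Fix a labelling for which the bracket is less than $1/N$. Relabel a subset of $E$ of measure $V(\mathcal L(\psi_\zeta),\mu)$ to obtain a function $\psi$ with law exactly $\mu$. By (6), $\psi\in O_N$. Also $\Delta(\phi,\psi)\le\mu(B)\le\eta$. This proves density. ∎

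## 7. Summary and Final Remarks

Distribution-free entropy estimation survives an infinite alphabet, and it survives arbitrary ergodic memory, but it does not survive both. The entropy rate is an infimum over block lengths followed by a supremum over truncation levels. When the marginal entropy is infinite, very rare letters can look like fresh randomness for an arbitrarily long time while being determined by a system of small entropy. Theorems 5 and 7 show that this can happen at infinitely many scales in a single source.

Compressibility rules this out, because a code of finite rate bounds the information in the rare letters by a constant times the length of the stretches that contain them. This gives the SMB theorem in its exact range (Theorem 2), an optimal universal code (Theorem 1), and the consistency of a thresholded histogram (Theorem 4).

Two limitations should be noted. First, compressibility is sharp in the senses of Theorems 2 and 6, but it is not necessary for estimation on an arbitrary class, since a class with one member is always estimable. Second, no rates of convergence are given. None exists at this level of generality, even for memoryless sources (Antos and Kontoyiannis, 2001).

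## Appendix A. Proposition 1

For a finite set $B$ with $\mu(B)>0$, write $e(B)\equiv\mu(B)\,H(\mu(\cdot\mid B))$.

**Proposition 1.** *If $H(\mu)=\infty$, then for all $a\ge0$ and $\eta>0$ there is a finite set $B$ with $0<\mu(B)\le\eta$ and $a<e(B)\le a+1$.*

*Proof.* Choose $N$ with $\mu(N)>0$ and $\sum_{x\ge N}\mu(x)\le\eta$. Let $B_j=\{N,\dots,N+j\}$. Then $e(B_0)=0$, and
$$e(B_j)=\mu(B_j)\log\mu(B_j)-\sum_{x\in B_j}\mu(x)\log\mu(x)\longrightarrow\infty.$$
By the grouping rule for the entropy,
$$e(B_{j+1})-e(B_j)=\mu(B_{j+1})\,H_b\big(\mu(B_j)/\mu(B_{j+1})\big)\le\log2.$$
Take the first $j$ with $e(B_j)>a$. ∎

## Appendix B. Proposition 2

**Proposition 2.** *If $H(\mu)=\infty$ and $h(\mathbf T)<\infty$, the generators form a dense $G_\delta$ subset of $\Phi(\mathbf T)$.*

*Proof.* Let $(D_i)$ be a dense sequence in the measure algebra of $\Omega$. For each $i$ and $j$, consider the functions $\phi$ such that $\mathbb P(D_i\triangle A)<1/j$ for some event $A$ determined by finitely many $X_t^\phi$. They form an open set. The intersection of these sets over $i$ and $j$ is the set of generators.

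For density, fix $\phi$ and $\eta>0$. By Proposition 1, choose a finite $B$ with $\mu(B)\le\eta$ and $e(B)>h(\mathbf T)$. By Lemma 3 i), the first-return map on $E=\phi^{-1}(B)$ has entropy
$$h(\mathbf T)/\mu(B)<H(\mu(\cdot\mid B)).$$
By Lemma 3 ii), it has a generator $\zeta:E\to B$ with law $\mu(\cdot\mid B)$. Let $\psi=\zeta$ on $E$, and $\psi=\phi$ elsewhere. Then $\psi$ has law $\mu$, $\Delta(\phi,\psi)\le\eta$, and $\psi^{-1}(B)=E$.

The sequence $X^\psi(\omega)$ reveals the first $r\ge0$ with $T^r\omega\in E$. It also reveals the values of $\zeta$ along the whole first-return orbit of $T^r\omega$. These determine $T^r\omega$, and hence $\omega$, outside a null set. So $\psi$ is a generator. ∎

## Appendix C. Proposition 3

This is the usual copying argument on a Rokhlin tower, with a final correction of the marginal.

**Proposition 3.** *Let $\phi\in\Phi(\mathbf T)$. Let $(X,Y)$ be a stationary pair of processes with $\mathcal L(X)=\mathcal L(X^\phi)$ and $\mathcal L(Y_0)=\mu$. For all $n\ge1$ and $\eta>0$ there is $\psi\in\Phi(\mathbf T)$ such that*
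$$\Delta(\phi,\psi)\le\mathbb P(X_0\ne Y_0)+\eta,\qquad V\big(\mathcal L((X^\psi)_1^n),\mathcal L(Y_1^n)\big)\le\eta.$$

*Proof.* Choose $\epsilon>0$ and $N>n$ so that $\epsilon'\equiv2\epsilon+n/N$ satisfies $(n+1)\epsilon'\le\eta$. Select finitely many values of $(X^\phi)_0^{N-1}$ with total probability at least $1-\epsilon$, and merge all the others. Apply Lemma 3 iii) to the resulting finite partition. Conditionally on the base $F$ of the tower, the law of $(X^\phi)_0^{N-1}$ is within $\epsilon$ of $\mathcal L(X_0^{N-1})$ in total variation.

Since $F$ is nonatomic, there is a map $(\xi_0,\dots,\xi_{N-1}):F\to\mathbb X^N$ with the following property. For each word $x$ of positive probability on $F$, its conditional law on $F\cap\{(X^\phi)_0^{N-1}=x\}$ is the law of $Y_0^{N-1}$ given $X_0^{N-1}=x$. Set $\psi_0(T^t\omega)=\xi_t(\omega)$ for $\omega\in F$ and $0\le t<N$. Set $\psi_0=\phi$ outside the tower.

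Let $0\le t\le N-n$. By the stationarity of $(X,Y)$, the conditional law of $(X^\phi,X^{\psi_0})_0^{n-1}$ on $T^tF$ is within $\epsilon$ of $\mathcal L((X,Y)_0^{n-1})$. These levels of the tower have total probability at least $1-\epsilon-n/N$. Hence the unconditional laws are within $\epsilon'$ of each other.

In particular, $\Delta(\phi,\psi_0)\le\mathbb P(X_0\ne Y_0)+\epsilon'$ and $V(\mathcal L(\psi_0),\mu)\le\epsilon'$. Since $\Omega$ is nonatomic, changing $\psi_0$ on a set of probability at most $\epsilon'$ gives a function $\psi$ with law exactly $\mu$. This adds at most $\epsilon'$ to the distance from $\phi$, and at most $n\epsilon'$ to the distance between the laws of $n$ consecutive letters. Both bounds follow. ∎
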